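# On the Limits of Deterministic Maximum Coverage in the Set-Streaming Model

Claude

*Autonomous unpublished manuscript*

**Abstract**

Saha and Getoor gave a deterministic one-pass algorithm for maximum $k$-coverage that keeps only $k$ sets and achieves a factor of $\frac14$. We prove two limits on how far deterministic algorithms can improve on it. Both hold for unit weights.

First, for all sufficiently large $k$, a one-pass algorithm that keeps at most $k$ sets and answers with them cannot achieve $\frac{10}{21}\approx 0.476$. The best previous bound was $\frac12$.

Our main result allows arbitrary memory contents. Consider $m$ sets over $n$ elements, fix $\varepsilon>0$, and let $k$, $m/k$ and $n/(k\ln m)$ exceed a constant depending on $\varepsilon$. A factor of $\frac12+\varepsilon$ in one pass then requires $\Omega(\frac{mn\log k}{k})$ bits, and a factor of $1-\frac1e+\varepsilon$ in $p$ passes requires $\Omega(\frac{mn\log k}{pk})$ bits. For unit weights and a constant number of passes, these bounds are optimal up to constant factors. They also hold for zero-error randomized algorithms. The previous lower bounds at these thresholds do not grow with $n$.

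## 1 Introduction

In many monitoring applications the data arrive as a sequence of sets, too long to be stored. Saha and Getoor [17] introduced the *set-streaming* model for this situation. Its basic problem is *maximum coverage*: from a stream of $m$ subsets of an $n$-element universe, select $k$ whose union is as heavy as possible. Their algorithm makes one pass and achieves a factor of $\frac14$, and they asked whether this guarantee can be improved.

Two features distinguish their algorithm. It uses what they call *optimum space*, meaning that the only sets it retains are those of its current solution. It is also *deterministic*, so its guarantee holds on every stream.

Later algorithms improved the factor substantially by giving up one or both features. A deterministic algorithm retaining $O(k/\varepsilon)$ sets achieves $\frac12-\varepsilon$ [13]. For unit weights, a randomized algorithm that may err achieves $1-\varepsilon$ with $\tilde O(m/\varepsilon^3)$ bits and unlimited time [6, 16]. In this paper we ask what is possible if the features are kept.

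**Blog-Watch:** In the application of [17], sets are blogs, elements are topics, and a user wants $k$ blogs that cover many topics. That paper compares its streaming monitor with an offline monitor that stores everything. One might hope for an intermediate design, which keeps a short digest of each blog and comes close to offline quality. Random sampling gives such a design. We show that, when there are many topics, no deterministic digest does. To exceed $\frac12$ by a constant in one pass, a deterministic monitor needs as much memory, up to a constant factor, as it needs to be almost exact.

**Contributions:** All lower bounds below use unit weights and allow unlimited computation.

1. For all sufficiently large $k$, no deterministic one-pass algorithm with optimum space achieves a factor of $\frac{10}{21}$ (Theorem 2.1). Hence retaining $k$ sets is strictly weaker than retaining $O(k)$ sets.
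2. Fix $0<\varepsilon<\frac14$, and let $k$, $m/k$ and $n/(k\ln m)$ be at least a suitable constant. A deterministic or zero-error algorithm needs $\Omega(mn\log k/k)$ bits to achieve $\frac12+\varepsilon$ in one pass. It needs $\Omega(mn\log k/(pk))$ bits to achieve $1-\frac1e+\varepsilon$ in $p$ passes. This holds even if it outputs only the indices of its sets (Theorem 3.1).
3. In the same range, for unit weights, a known technique matches these bounds when $p$ is constant. So every fixed factor strictly between $\frac12$ and $1$ has deterministic one-pass space complexity $\Theta(mn\log k/k)$ (Theorem 3.2).

## 2 Maximum Coverage with Optimum Space

In this section we fix the definitions, review earlier work, and prove the bound of $\frac{10}{21}$.

### 2.1 Background

DEFINITION 1. Maximum-$k$ Coverage (*MC-k*). *Given subsets $S_1,\dots,S_m$ of a universe $\mathcal E$ with $|\mathcal E|=n$, find $I\subseteq[m]$ with $|I|\le k$ that maximizes $\mathrm{cov}(I)=|\bigcup_{i\in I}S_i|$. The maximum is denoted by $OPT$. An algorithm achieves a factor $\alpha$ if its output satisfies $\mathrm{cov}(I)\ge\alpha\cdot OPT$ on every input.*

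A *$\pi$-random subset* of $U$ contains each element of $U$ independently with probability $\pi$. We write $a_+=\max(a,0)$. Entropy $\mathsf H$ and mutual information $\mathsf I$ are measured in nats.

We use one concentration result. Suppose $f$ is a function of at most $n$ independent variables, and changing one variable changes $f$ by at most 1. Then $\mathbb E\,e^{s(f-\mathbb Ef)}\le e^{s^2n/8}$ for all $s>0$ [15]. For $N$ such functions, Jensen's inequality and the best choice of $s$ give

$$\mathbb E\max_{i\le N}\,(f_i-\mathbb Ef_i)\le\sqrt{\tfrac12\,n\ln N}.\tag{2.1}$$

### 2.2 The Models & Related Work

An algorithm knows $\mathcal E$, $k$ and $m$ in advance and receives the sets one at a time. We measure its memory in two ways.

DEFINITION 2. *A one-pass algorithm has* optimum space *if it holds at most $k$ sets after each arrival, never recovers a set it has let go, and outputs the sets it holds at the end. Its decisions may depend on the entire history.*

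DEFINITION 3. *A $p$-pass algorithm* uses $b$ bits *if its state between arrivals is a $b$-bit string. The next state is an arbitrary function of the current state, the arriving set, its position and the pass number. The output $I$ is a function of the final state.*

*A* zero-error *algorithm also has free access to a random string. On each input it may report failure with probability at most $\frac12$, but every answer it gives must meet its guarantee.*

For optimum space, Chan et al. [9] improved $\frac14$ to a deterministic factor that tends to about $0.3178$ as $k$ grows. They showed that this is best possible among algorithms whose every change strictly increases the objective. For general deterministic algorithms, the best impossibility bound we know is $\frac12+o(1)$ [3, 7].

When memory is counted in bits, threshold algorithms achieve $\frac12-\varepsilon$ in one pass and $1-\frac1e-\varepsilon$ in $O(1/\varepsilon)$ passes [4, 16]. For fixed $\varepsilon$ they can be run deterministically in $\tilde O(n)$ bits. Three lower bounds are known beyond these factors:

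- Feldman et al. [11] proved that $\frac12+\varepsilon$ in one pass requires $\Omega(\varepsilon m/k^3)$ space.
- McGregor and Vu [16] proved that exceeding $1-(1-1/k)^k$ by a constant in $O(1)$ passes requires $\Omega(m/k^2)$ space.
- Assadi [2] proved that $1-\varepsilon$ in $O(1)$ passes requires $\tilde\Omega(m/\varepsilon^2)$ space for $k=2$.

These bounds apply to bounded-error algorithms. By the upper bounds of [6, 16], such bounds cannot grow polynomially with $n$ for fixed $\varepsilon$.

Bounds specific to deterministic algorithms are known for counting distinct elements [1, 8]. The closest to ours is the $\Omega(mn)$ bound of Demaine et al. [10] for constant-factor *set cover*, which comes from two-party communication. A two-party argument cannot reach our threshold of $\frac12$, because two parties can achieve $\frac23$ by sending $O(k^2)$ sets [11].

### 2.3 The Adversary

Fix a deterministic algorithm with optimum space. Since we can simulate it, we may choose each set after seeing its earlier decisions. We pad the stream with empty sets to a fixed length.

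At any moment the adversary may *close* the stream. It presents the union $D$ of the sets that the algorithm holds, and nothing further. This move is standard [7, 9].

Let $V$ be the weight of $D$. Let $R$ be the largest weight outside $D$ that $k-1$ previously presented sets can cover. After closing, the algorithm has value at most $V$, while $OPT\ge V+R$. It therefore suffices to reach a moment at which

$$10R>11V.\tag{2.2}$$

Let $c=\lfloor 2k/5\rfloor$. The universe is the disjoint union of $2k$ *rows* and $2k$ *fresh sets*. A row consists of $c$ numbered cells of four elements each. A fresh set has $5c$ elements.

**Algorithm 2.1:** ADVERSARY($k$)

1. Present all rows. Choose $k$ rows that include every row the algorithm now holds, and call them the *grid*.
2. For $j=1,\dots,c$, present *column* $j$, the union of the $j$-th cells of the grid rows. If the algorithm ever holds at least $\frac7{20}c$ columns, close the stream.
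3. If the stream is still open, present all fresh sets and then close it.

Columns cover the grid with fewer sets than rows do. However, an algorithm that is partway through exchanging rows for columns covers some cells twice and others not at all. Balkanski et al. [5] use this rows-to-columns effect against algorithms with bounded recourse. Here, Step 2 punishes an algorithm that attempts the exchange, and Step 3 punishes one that does not.

### 2.4 Analysis of the Adversary

We measure weight in units of $4ck$ elements. Thus the grid weighs $1$, a row $\frac1k$, a column $\frac1c$, and a fresh set $\frac5{4k}$. Suppose the algorithm holds $xc$ columns, $zk$ rows and $yk$ fresh sets. Then

$$V=x+z(1-x)+\tfrac54y,\qquad \tfrac ck\,x+z+y\le1,\qquad \tfrac ck=\tfrac25-O(\tfrac1k).\tag{2.3}$$

LEMMA 2.1. *If $k$ is sufficiently large and the stream is closed in Step 2, then (2.2) holds.*

*Proof:* The number of held columns grows by at most one per arrival. So $x=\frac7{20}+O(\frac1k)$, and $y=0$. By (2.3),

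$$V\le 1-\tfrac ck\,x(1-x)=0.909+O(\tfrac1k).$$

The $k$ rows outside the grid are disjoint from $D$, so $R\ge1-\frac1k$. The claim follows because $11\cdot0.909<10$. ∎

LEMMA 2.2. *If $k$ is sufficiently large and the stream is closed in Step 3, then (2.2) holds.*

*Proof:* No column arrives after Step 2, so $x<\frac7{20}$. Put $z'=\min(z,\frac12)$. Eliminating $y$ from (2.3) and using $z\ge z'$ gives $V\le V_0+O(\frac1k)$, where

$$V_0=\tfrac54+\tfrac x2-z'\left(x+\tfrac14\right).$$

At least $k$ fresh sets are disjoint from $D$, so $R\ge\frac54-O(\frac1k)$. Also, each of the $(1-x)c$ columns not held has weight $(1-z)/c$ outside $D$. Taking these columns and filling the remaining places with fresh sets gives

$$R\ge(1-x)(1-z)+\tfrac54\left(1-\tfrac25(1-x)\right)-O(\tfrac1k).$$

The two bounds together give $R\ge R_0-O(\frac1k)$, where

$$R_0=\tfrac54+(1-x)\left(\tfrac12-z'\right).$$

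The quantity $10R_0-11V_0$ is affine in $z'\in[0,\frac12]$. At $z'=\frac12$ it equals $\frac18$. At $z'=0$ it equals $\frac{15}4-\frac{21}2x\ge\frac3{40}$. Hence $10R-11V\ge\frac3{40}-O(\frac1k)>0$. ∎

The two lemmas give our first theorem.

THEOREM 2.1. *For every sufficiently large $k$ and every deterministic one-pass algorithm with optimum space, there is a unit-weight instance with $m=O(k)$ and $n=O(k^2)$ on which the algorithm covers less than $\frac{10}{21}OPT$.*

## 3 Maximum Coverage with Arbitrary Memory

We now turn to Definition 3. The plan is to run the algorithm on a random stream in which *every* choice of $k$ sets is poor. We then rewrite the stream so that some $k$ sets cover nearly everything. The rewriting preserves both the algorithm's output and the contents of the sets that the output names.

### 3.1 The Hard Streams

Let $t\ge2$ be an integer, let $k\ge2t^2$ and $m\ge t$, and put $M=\lfloor m/t\rfloor$. Give each element an independent uniform label in $[t]$, and let $P_r$ be the set of elements with label $r$.

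Each stream consists of *blocks*. Block $r$ has $M$ independent $\pi_r$-random subsets of a pool $U_r$. It also has a *quota* $h_r$, which is the number of its sets that will later be used to cover $P_r$.

**The nested stream.** This stream is used against one pass. Its shrinking pools follow the triangular pattern of [12]; a related layered instance appears in [11]. For $2\le r\le t$, put

$$a_r=r(r-1),\qquad z_r=\frac{a_r}{\lambda}\ln\frac r{r-1},$$

where $\lambda>0$ is chosen so that $\sum_{r=2}^tz_r=k-t$. Since $a_r\ln\frac r{r-1}\le r$, we have $\lambda\le 2t^2/k\le1$. Define

$$U_r=P_1\cup\dots\cup P_r,\qquad \pi_r=1-e^{-\lambda/a_r},\qquad h_r=\lceil z_r\rceil,\qquad q_r=1/r.$$

The blocks arrive in the order $t,t-1,\dots,2$. All remaining positions hold copies of $P_1$. The quotas sum to at most $k-1$.

**The flat stream.** This stream is used against several passes, and it resembles the random instance of [16]. Put $h=\lfloor k/t\rfloor$. For $1\le r\le t$, define

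$$U_r=\mathcal E,\qquad \pi_r=1-(1-1/t)^{1/h},\qquad h_r=h,\qquad q_r=1/t.$$

The $t$ blocks are followed by empty sets. The quotas sum to at most $k$.

In both streams,

$$\pi_r\le t^2/k\qquad\text{and}\qquad q_r\le1-(1-\pi_r)^{h_r}.\tag{3.1}$$

The second inequality is immediate from the definitions. For the first, $\pi_r\le\lambda/2$ in the nested stream, and $\pi_r\le\frac1{(t-1)h}\le\frac4k$ in the flat stream.

LEMMA 3.1. *Let $\rho=\frac12$ for the nested stream and $\rho=1-\frac1e$ for the flat stream. Then*

$$\mathbb E\left(OPT-(\rho+\tfrac1t)n\right)_+\le\sqrt{nk\ln m}.$$

*Proof:* Fix $I\subseteq[m]$ with $|I|\le k$. We first show that $I$ covers each element with probability at most $\rho+\frac1t$.

In the nested stream, let $I$ have $y_r$ positions in block $r$. Put

$$u_j=\exp\Big(-\lambda\sum_{r\ge j}\frac{z_r}{a_r}\Big)=\frac{j-1}{t}.$$

An element with label $j\ge2$ is uncovered with probability

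$$\exp\Big(-\lambda\sum_{r\ge j}\frac{y_r}{a_r}\Big)\ \ge\ u_j\Big(1-\lambda\sum_{r\ge j}\frac{y_r-z_r}{a_r}\Big).$$

We have $\sum_{j=2}^ru_j=a_r/(2t)$ and $\sum_r(y_r-z_r)\le t$. Averaging over the label, an element is therefore uncovered with probability at least

$$\frac1t\Big(\frac{t-1}2-\frac\lambda{2t}\sum_r(y_r-z_r)\Big)\ge\frac12-\frac{1+\lambda}{2t}\ge\frac12-\frac1t.$$

In the flat stream, $h\ge t$ implies $k/h\le t+1$. So an element is uncovered with probability at least $(1-\frac1t)^{t+1}\ge\frac1e(1-\frac1t)^2\ge\frac1e-\frac1t$.

In both streams, different elements behave independently. Apply (2.1) to the functions $\mathrm{cov}(I)$, of which there are at most $(m+1)^k\le m^{2k}$. The maximum in (2.1) is nonnegative because $I=\emptyset$ is included, so it also bounds the positive part in the statement. ∎

### 3.2 Rewriting a Block

We show that a short summary of a block says little about the union of $h$ randomly chosen sets of that block. A given element lies in a given set with probability $O(1/k)$. Moderate changes to these probabilities average out in the union. A summary can bias the union only by making particular memberships far more likely, and each such membership costs about $\log k$ bits. This is the source of the factor $\log k$ in our bound.

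The first lemma treats a single element. In it, $x$ stands for the set of positions whose sets contain that element.

LEMMA 3.2. *Let $0<\pi\le e^{-4}$. Let $x$ be a $\pi$-random subset of $[M]$, and let $W$ be any finitely valued random variable. Let $T$ consist of $h$ independent uniform samples from $[M]$, independent of $(x,W)$. Put $\beta=\Pr[x\cap T=\emptyset\mid W,T]$. Then*

$$\mathbb E\left|\beta-(1-\pi)^h\right|\le h\sqrt{\frac\pi M}+\sqrt{h\pi^{3/2}+\frac{4h\,\mathsf I(x;W)}{M\ln(1/\pi)}}.$$

*Proof:* Let $\bar\beta=\mathbb E[\beta\mid W]=\mathbb E[(1-|x|/M)^h\mid W]$. The map $u\mapsto u^h$ is increasing and $h$-Lipschitz on $[0,1]$. Hence

$$\mathbb E\left|\bar\beta-(1-\pi)^h\right|\le h\,\mathbb E\left|\frac{|x|}M-\pi\right|\le h\sqrt{\frac\pi M}.$$

It remains to bound $\mathbb E|\beta-\bar\beta|$, which is at most $\sqrt{\mathbb E\,\mathrm{Var}(\beta\mid W)}$. Given $W$, let $x$ and $x'$ be independent samples from the conditional law of $x$. Then

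$$\mathrm{Var}(\beta\mid W)=\mathbb E\left[\Big(1-\frac{|x\cup x'|}M\Big)^h-\Big(\big(1-\tfrac{|x|}M\big)\big(1-\tfrac{|x'|}M\big)\Big)^h\ \middle|\ W\right].$$

The first base exceeds the second by at most $|x\cap x'|/M$. Writing $\nu_j=\Pr[j\in x\mid W]$, we get

$$\mathrm{Var}(\beta\mid W)\le\frac hM\,\mathbb E\big[\,|x\cap x'|\ \big|\ W\big]=\frac hM\sum_j\nu_j^2.\tag{3.2}$$

Let $d(\nu)=\nu\ln\frac\nu\pi+(1-\nu)\ln\frac{1-\nu}{1-\pi}\ge0$ be the binary relative entropy. Its second term is at least $\pi-\nu\ge-\nu$. So if $\nu>\sqrt\pi$, then

$$d(\nu)\ge\nu\left(\tfrac12\ln\tfrac1\pi-1\right)\ge\tfrac\nu4\ln\tfrac1\pi.$$

Consequently, every $\nu\in[0,1]$ satisfies

$$\nu^2\le\sqrt\pi\,\nu+\frac{4\,d(\nu)}{\ln(1/\pi)}.$$

Now $\mathbb E\nu_j=\pi$. Since the coordinates of $x$ are independent,

$$\sum_j\mathbb E\,d(\nu_j)=\sum_j\mathsf I(\mathbf 1_{j\in x};W)\le\mathsf I(x;W).$$

Substituting into (3.2) and taking expectations completes the proof. ∎

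For the rest of this subsection, $X=(X_1,\dots,X_M)$ is a block of independent $\pi$-random subsets of a set $U$ with $|U|\le n$. The *target* $P$ is a $q$-random subset of $U$, independent of $X$, where $0<q\le1-(1-\pi)^h$. A *summary* is any function $Y$ of the block.

For a nonempty family $\mathcal F$ of blocks, define

$$\mathrm{gap}(\mathcal F,P)=\min_{X'\in\mathcal F}\ \min_{T\subseteq[M],\,|T|\le h}\Big|P\setminus\bigcup_{j\in T}X'_j\Big|.$$

The next lemma says that some block with the same summary as $X$ nearly covers the target with $h$ sets. Its proof uses a coordinate-by-coordinate coupling in the style of Marton [14].

LEMMA 3.3. *Let $0<\pi\le e^{-4}$ and $\mathcal F(X)=\{X':Y(X')=Y(X)\}$. Then*

$$\frac1n\,\mathbb E\,\mathrm{gap}(\mathcal F(X),P)\le h\sqrt{\frac\pi M}+\sqrt{h\pi^{3/2}+\frac{4h\,\mathsf H(Y)}{nM\ln(1/\pi)}}.$$

*Proof:* Order the elements of $U$. For $v\in U$, let $x_v=\{j:v\in X_j\}$ and $W_v=(Y,(x_u)_{u<v})$. The $x_v$ are independent, so the chain rule gives

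$$\sum_v\mathsf I(x_v;W_v)=\mathsf I(X;Y)=\mathsf H(Y).\tag{3.3}$$

Draw $T$ as in Lemma 3.2, independently of $X$. Put $A=\bigcup_{j\in T}X_j$ and $\alpha_v=\Pr[v\in A\mid W_v,T]$. Using fresh independent uniform variables $\xi_v\in[0,1]$, build a set $P'$ as follows.

*Case 1: $\alpha_v\ge q$.* Put $v$ in $P'$ if $v\in A$ and $\xi_v\le q/\alpha_v$.

*Case 2: $\alpha_v<q$.* Put $v$ in $P'$ if $v\in A$ or $\xi_v\le(q-\alpha_v)/(1-\alpha_v)$.

Conditioned on $T$, $W_v$ and $(\xi_u)_{u<v}$, the element $v$ enters $P'$ with probability exactly $q$. These conditioning variables determine $Y$ and all earlier memberships in $P'$. So $P'$ is a $q$-random subset of $U$ that is independent of $Y$, and $(Y,P')$ has the same law as $(Y,P)$.

The family $\mathcal F(X)$ depends only on $Y$, and it contains $X$. Therefore

$$\mathbb E\,\mathrm{gap}(\mathcal F(X),P)=\mathbb E\,\mathrm{gap}(\mathcal F(X),P')\le\mathbb E|P'\setminus A|=\sum_v\mathbb E(q-\alpha_v)_+.$$

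By the assumption on $q$, we have $(q-\alpha_v)_+\le|(1-\alpha_v)-(1-\pi)^h|$. Bound each term by Lemma 3.2, and sum using (3.3) and the Cauchy–Schwarz inequality. ∎

The rewriting must also leave the output sets unchanged. The algorithm may choose its output after it has learned the target, so we protect all possible outputs at once. For $I\subseteq[M]$, let

$$\mathcal F_I(X)=\{X':Y(X')=Y(X)\text{ and }X'_j=X_j\text{ for all }j\in I\}.$$

LEMMA 3.4. *Let $L\ge1$, $0<\delta<1$ and $\Gamma_0=10^4L^3/\delta^4$. Suppose that*

$$k\ge\Gamma_0,\qquad M\ge\Gamma_0k,\qquad n\ge\Gamma_0k\ln M,\qquad 0<\pi\le L/k,\qquad h\le k,$$

*and that $Y$ takes at most $\exp\big(\frac{Mn\ln k}{\Gamma_0k}\big)$ values. Then*

$$\mathbb E\max_{|I|\le k}\mathrm{gap}(\mathcal F_I(X),P)\le\delta n.$$

*Proof:* For each $X$, choose a set $I^*(X)$ of size at most $k$ that maximizes $\mathbb E_P\,\mathrm{gap}(\mathcal F_I(X),P)$. Changing one membership in $P$ changes each gap by at most 1, and there are at most $M^{2k}$ sets $I$. Applying (2.1) for each fixed $X$ gives

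$$\mathbb E\max_{|I|\le k}\mathrm{gap}(\mathcal F_I(X),P)\le\mathbb E\,\mathrm{gap}(\mathcal F_{I^*}(X),P)+\sqrt{nk\ln M}.\tag{3.4}$$

Consider the longer summary $Y^*=(Y,I^*,(X_j)_{j\in I^*})$, which is a function of $X$ alone. Every block with the same value of $Y^*$ as $X$ lies in $\mathcal F_{I^*}(X)$. So Lemma 3.3, applied to $Y^*$, bounds the first term on the right of (3.4). That lemma applies because $k\ge\max(L^2,e^8)$ gives $\ln(1/\pi)\ge\frac12\ln k\ge4$.

We now bound $\mathsf H(Y^*)$. Any random set $S\subseteq U$ satisfies

$$\mathsf H(S)\le\mathbb E|S|\ln k+n/k.$$

This is Gibbs' inequality for the distribution proportional to $k^{-|S|}$. Moreover,

$$\mathbb E\max_j|X_j|\le\ln\sum_j\mathbb E\,e^{|X_j|}\le\ln M+2\pi n\le 3Ln/k.$$

Pad $(X_j)_{j\in I^*}$ with empty sets to a list of length $k$. Then

$$\mathsf H(Y^*)\le\mathsf H(Y)+2k\ln M+3Ln\ln k+n\le\mathsf H(Y)+4Ln\ln k\le\frac{5L\,Mn\ln k}{\Gamma_0k}.$$

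The right side of (3.4), divided by $n$, is thus at most

$$\sqrt{\frac L{\Gamma_0}}+\sqrt{\frac{L^{3/2}}{\sqrt{\Gamma_0}}+\frac{40L}{\Gamma_0}}+\frac1{\sqrt{\Gamma_0}}\le\delta.\qquad∎$$

### 3.3 Analysis of the Hard Streams

THEOREM 3.1. *For every $0<\varepsilon<\frac14$ there is a constant $\Gamma$, polynomial in $1/\varepsilon$, with the following property. Let $k\ge\Gamma$, $m\ge\Gamma k$ and $n\ge\Gamma k\ln m$. Consider a deterministic or zero-error algorithm for unit-weight MC-k that uses $b$ bits.*

*(a) If it achieves $\frac12+\varepsilon$ in one pass, then $b>\dfrac{mn\ln k}{\Gamma k}$.*

*(b) If it achieves $1-\frac1e+\varepsilon$ in $p$ passes, then $b>\dfrac{mn\ln k}{\Gamma pk}$.*

*Proof:* Put $t=\lceil2/\varepsilon\rceil$, $L=t^2$ and $\delta=\varepsilon/(8t)$. Take $\Gamma_0$ from Lemma 3.4, and let $\Gamma=2t^2\Gamma_0$. For (a), use the nested stream and $p=1$. For (b), use the flat stream. In each case the algorithm achieves $\rho+\varepsilon$, with $\rho$ as in Lemma 3.1.

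Suppose that $pb\le mn\ln k/(\Gamma k)$. If the algorithm is randomized, fix a random string for which it gives an answer with probability at least $\frac12$ over the random stream. It is now deterministic, and any answer it gives on any stream meets the guarantee.

**The summaries.** In (a), condition on $U_t,\dots,U_r$ and on the blocks preceding block $r$. Let the summary of block $r$ be the state of the algorithm just after that block. Under this conditioning, the labels in $U_r$ are independent and uniform in $[r]$. So $P_r$ is a $q_r$-random subset of $U_r$, independent of block $r$.

In (b), condition on all blocks other than block $r$. Let the summary of block $r$ be the list of states at the ends of all blocks in all passes. Here $P_r$ is a $q_r$-random subset of $\mathcal E$, independent of the whole stream.

In both cases $M\ge m/(2t)\ge\Gamma_0k$, and the summary takes at most

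$$2^{tpb}\le\exp\Big(\frac{Mn\ln k}{\Gamma_0k}\Big)$$

values. By (3.1), Lemma 3.4 applies to each block with its quota $h_r$.

Let $G_r$ be the maximum gap in that lemma for block $r$. Put $G=\sum_rG_r$ and $Z=(OPT-(\rho+\frac1t)n)_+$. Lemmas 3.1 and 3.4 give

$$\mathbb E(G+Z)\le(t+1)\delta n<\varepsilon n/4.\tag{3.5}$$

**The rewritten stream.** Take any outcome on which the algorithm gives an answer $I$. By the definition of $G_r$, we can replace each block $r$ by a block with three properties:

- It has the same summary.
- It has the same sets at the positions in $I$.
- At most $h_r$ of its sets together cover all but $G_r$ elements of $P_r$.

Make all these replacements simultaneously. In every pass, each new block takes the state that originally preceded it to the state that originally followed it. By induction along the computation, the algorithm again outputs $I$. The sets indexed by $I$ have not changed, so they cover at most $(\rho+\frac1t)n+Z$ elements.

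On the other hand, the new stream has at most $k$ sets that cover at least $n-G$ elements. These are the sets given by the third property, together with one copy of $P_1$ in case (a). The guarantee on the new stream gives

$$(\rho+\varepsilon)(n-G)\le(\rho+\tfrac1t)n+Z.$$

Since $\rho+\varepsilon\le1$ and $\frac1t\le\frac\varepsilon2$, it follows that $G+Z\ge\varepsilon n/2$. This holds with probability at least $\frac12$, which contradicts (3.5). ∎

### 3.4 A Matching Algorithm

The upper bound uses the device of McGregor and Vu [16], without their sampling step. Sets that contribute many new elements are taken at once, and only the uncovered parts of the other sets are stored. We include the short proof to show that Theorem 3.1 is tight.

**Algorithm 3.1:** RESIDUAL COVERAGE($k,\varepsilon$)

1. Set $J\leftarrow\emptyset$ and $D\leftarrow\emptyset$.
2. When $S_i$ arrives, test whether $|S_i\setminus D|>n/(\varepsilon k)$. If so, add $i$ to $J$ and set $D\leftarrow D\cup S_i$. Otherwise store $S_i\setminus D$.
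3. Output $J$ together with at most $k-|J|$ further indices, chosen so that their stored sets cover as much as possible outside $D$.

LEMMA 3.5. *Let $0<\varepsilon<1$ and $m,n\ge k\ge1/\varepsilon$. For unit weights, Algorithm 3.1 achieves $1-\varepsilon$ in one pass with $O(mn\log k/(\varepsilon k))$ bits.*

*Proof:* Each index added to $J$ enlarges $D$ by more than $n/(\varepsilon k)$, so $|J|<\varepsilon k$. Let $O$ be the union of an optimal solution. By averaging, some $k-|J|$ of its sets cover at least $(1-\varepsilon)|O\setminus D|$ elements outside the final $D$. The stored data determine $S_i\setminus D$ for every $i$. So the output covers at least

$$|D|+(1-\varepsilon)|O\setminus D|\ge(1-\varepsilon)OPT.$$

There are at most $(e\varepsilon k)^{n/(\varepsilon k)}$ subsets of $\mathcal E$ of size at most $n/(\varepsilon k)$. Each stored set therefore takes $O(n\log k/(\varepsilon k))$ bits. The sets $J$ and $D$ take $m+n$ further bits. ∎

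Combining Lemma 3.5 with Theorem 3.1 gives the space complexity up to constant factors.

THEOREM 3.2. *Fix $\alpha\in(\frac12,1)$, and let $k$, $m/k$ and $n/(k\ln m)$ be sufficiently large in terms of $\alpha$. With unlimited computation, the deterministic one-pass space complexity of achieving a factor $\alpha$ for unit-weight MC-k is $\Theta(mn\log k/k)$ bits. If $\alpha>1-\frac1e$, the same holds for any constant number of passes.*

## 4 Conclusion

We have bounded what can be achieved while keeping the two features of the algorithm of Saha and Getoor. With optimum space and large $k$, a deterministic algorithm stays below $\frac{10}{21}$. With arbitrary memory and unit weights, the deterministic one-pass space requirement jumps at the factor $\frac12$. In the range of Theorem 3.2, it rises from $\tilde O(n)$ bits to $\Theta(mn\log k/k)$ bits, which is already enough for $1-\varepsilon$.

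Several questions remain open. For large $k$, the best deterministic factor with optimum space lies between about $0.3178$ and $\frac{10}{21}$. We have not optimized the dependence of $\Gamma$ on $\varepsilon$, and we do not know whether the factor $1/p$ in Theorem 3.1(b) is tight when $p$ grows.
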